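\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Curie-Weiss Type Ensembles without Bootstrapping]
{The Weak Local Semicircle Law for Curie-Weiss Type Ensembles without Bootstrapping}
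\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the weak local semicircle law of Fleermann, Kirsch and Kriecherbauer for ensembles of Curie-Weiss type, with their entrywise error term and on their whole spectral domain. The proof is carried out at one fixed spectral parameter. The usual descent towards the real axis is replaced by an a priori bound, which we obtain by adding rows to the matrix and using exchangeability. We need only that the unnormalized entries are conditionally i.i.d., with uniformly bounded central moments and with a conditional variance that differs from $1$ by order $N^{-1/2}$. The conditional mean is arbitrary. In particular, one argument gives the entrywise law for suitably scaled Curie-Weiss spins at every fixed temperature.
\end{abstract}
\keywords{random matrix, local semicircle law, exchangeable entries, Curie-Weiss entries}
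\subjclass[2020]{60B20}
\maketitle

\section{Introduction}

A local semicircle law compares the resolvent $G(z)=(H-z)^{-1}$ of an $N\times N$ random matrix with the Stieltjes transform $m(z)$ of the semicircle distribution, where $\eta=\Im z$ may be almost as small as $1/N$. For independent entries, such results go back to Erd\H{o}s, Schlein and Yau \cite{ESY}; see the lectures of Benaych-Georges and Knowles \cite{BK} for an account. Fleermann, Kirsch and Kriecherbauer \cite{FKK} proved a weak local law, that is, one with a non-optimal error term, for ensembles \emph{of Curie-Weiss type}. The entries of these matrices have slowly decaying correlations, but are i.i.d.\ given a mixing variable. The purpose of this paper is to give a simpler proof of their theorem.

The main difficulty is already present for independent entries. With $s=N^{-1}\tr G$, the Schur complement formula gives $-1/G_{ii}\approx z+s$. One would like to invert this relation, average over $i$ to get $s^2+zs+1\approx0$, and conclude that $s\approx m$. There are two obstacles: $z+s$ might be close to zero, and $s$ might be close to the second root $1/m$. The standard remedy is a bootstrap. One proves the law for $\eta\geq1$ and then lowers $\eta$ in small steps, each of which takes the result of the previous step as a hypothesis. The proof in \cite{FKK} follows this scheme in the form given in \cite{BK}, with about $N^3$ steps, and supplies it with linear, bilinear and quadratic large deviation bounds for non-centered variables.

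Several simplifications are known for independent entries. Anderson \cite{And} turns the descent into a deterministic connectedness argument, whose input is an error bound that holds for all spectral parameters simultaneously. Margarint \cite{Mar} combines resolvent expansions and an Efron-Stein inequality with a bootstrap in which $\eta$ drops by a power of $N$ at each step. Von Soosten and Warzel \cite{vSW} avoid the bootstrap by following a matrix-valued martingale along random characteristics. Their proof uses stochastic calculus, treats the bulk, and requires the entries to have a regular density, which excludes spins.

Here we remove both obstacles without moving $z$. Since $z+1/m=-m$ and $|m|<1$, each of them places $z+s$ inside the unit disc. For i.i.d.\ standardized entries with bounded moments, scaled by $N^{-1/2}$, we show directly in Lemma~\ref{lem:apriori} that
\[
\Prob\bigl(|z+s|\leq1-2\lambda\bigr)\leq\eta^{-1}e^{-\lambda^2N\eta/2}
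\qquad\text{for}\quad C_0(N\eta)^{-1/2}\leq\lambda\leq\tfrac12 .
\]
The reason is as follows. Add further rows and columns to the matrix. Each of them moves $z+s$ by at most $1/(N\eta)$. If $|z+s|\leq1-2\lambda$ at the start, then $|z+s|\leq1-\lambda$ for about $\lambda N\eta$ steps. By exchangeability, each such step multiplies the expected imaginary part of $z+s$ by at least $1+\lambda$. As this imaginary part stays between $\eta$ and $1$, the initial event must be exponentially unlikely.

With this bound, the naive argument above becomes a proof. It needs no initial estimate for large $\eta$, no self-improving estimate, no net or continuity argument in $z$, and no minor with two rows removed. Large deviation bounds for non-centered variables are not needed either. The conditional mean is a matrix of rank one, and the estimate for the off-diagonal resolvent entries also controls its effect. Apart from elementary inequalities and linear algebra, the only result quoted in the proof of the main theorem is Burkholder's inequality.

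We are not aware of an earlier use of the argument of Lemma~\ref{lem:apriori}, but it has relatives. Aizenman, Sims and Warzel \cite{ASW} obtain the positivity of a Lyapunov exponent on trees from the imaginary part of the resolvent recursion. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} bound solutions of deterministic self-consistent equations by taking imaginary parts. Our use of the Schur complement formula and the Ward identity is standard, cf.\ \cite{ESY,BK}. Conditioning on the mixing variable and splitting off a matrix of rank one are ideas from \cite{KK1,KK2,FKK}. For independent entries with non-zero mean, entrywise local laws with sharper error terms were proved by longer arguments in \cite[Theorem 2.9]{EKYY} and \cite{HKR}; we do not use them.

Section~\ref{sec:setup} contains the definitions, the theorem and its application to Curie-Weiss spins. The theorem is proved in Section~\ref{sec:proof}.

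\section{Setup and Main Results}
\label{sec:setup}

\subsection{Ensembles of Curie-Weiss type}

We begin with the model of \cite{FKK}.

\begin{definition}
\label{def:CW}
A sequence $H=H_N$ of real symmetric $N\times N$ random matrices is \emph{of de-Finetti type} if for every $N$ there are a probability space $(T_N,\mathcal T_N,\mu_N)$ and a measurable family $P_t=P^{(N)}_t$, $t\in T_N$, of probability measures on $\R$ such that $(\sqrt N H_{ij})_{i\leq j}$ has the distribution
\[
\int_{T_N}P_t^{\otimes N(N+1)/2}\de\mu_N(t).
\]
Let $m^{(1)}(t)$ and $m^{(2)}(t)$ be the first two moments of $P_t$. The ensemble is \emph{of Curie-Weiss type} if, in addition, for every even $p$ there is a constant $K_p$ such that for all $N$
\begin{align}
\int_{T_N}|m^{(1)}(t)|^p\de\mu_N(t)&\leq K_pN^{-p/2},\label{eq:C1}\\
\int_{T_N}|1-m^{(2)}(t)|^p\de\mu_N(t)&\leq K_pN^{-p/2},\label{eq:C2}\\
\sup_{t\in T_N}\int_\R|x-m^{(1)}(t)|^p\de P_t(x)&\leq K_p,\label{eq:C3}\\
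\sup_{t\in T_N}\int_\R|x^2-m^{(2)}(t)|^p\de P_t(x)&\leq K_p.\label{eq:C4}
\end{align}
\end{definition}

Let $v(t)$ be the variance of $P_t$. Since $|v-1|\leq|1-m^{(2)}|+|m^{(1)}|^2$, conditions \eqref{eq:C1} and \eqref{eq:C2} give constants $K'_p$ such that
\begin{equation}
\label{eq:V}
\int_{T_N}|v(t)-1|^p\de\mu_N(t)\leq K_p'N^{-p/2}\qquad\text{for all even $p$ and all $N$.}
\end{equation}
Only \eqref{eq:C3} and \eqref{eq:V} will be used.

\begin{example}
\label{ex:CW}
Fix $\beta\geq0$. Draw spins $(X_{ij})_{i,j\leq N}\in\{\pm1\}^{N\times N}$ with probability proportional to $\exp\bigl(\frac{\beta}{2N^2}(\sum_{i,j}X_{ij})^2\bigr)$. The \emph{Curie-Weiss($\beta$) ensemble} is given by $H_{ij}=H_{ji}=N^{-1/2}X_{ij}$ for $i\leq j$. Let $c=c(\beta)$ be the largest solution of $\tanh(\beta c)=c$, so that $c=0$ for $\beta\leq1$ and $0<c<1$ for $\beta>1$. It is known that this ensemble is of de-Finetti type, where $T_N=(-1,1)$, $P_t$ is the distribution on $\{\pm1\}$ with mean $t$, and
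\begin{equation}
\label{eq:mixing}
\int_{(-1,1)}\bigl||t|-c\bigr|^p\de\mu_N(t)\leq K_{\beta,p}N^{-p/2}\qquad\text{for all even $p$ and all $N$.}
\end{equation}
See \cite[Theorems 5.6 and 5.17]{Kir} for the representation and the case $\beta\leq1$, and \cite[Lemma 6]{KK1} for $\beta>1$.
\end{example}

\subsection{Stochastic Domination, Resolvents and Stieltjes transforms}

For $z=E+i\eta$ in the open upper half-plane $\C_+$ we write
\[
G(z)=(H-z)^{-1},\qquad s(z)=\frac1N\tr G(z),\qquad\kappa=\bigl||E|-2\bigr|,\qquad\psi=\frac1{\sqrt{N\eta}}.
\]
The Stieltjes transform $m=m(z)$ of the semicircle distribution is the root of $m^2+zm+1=0$ in $\C_+$. The other root is $1/m$. The imaginary part of $m=-1/(z+m)$ reads $\Im m=|m|^2(\eta+\Im m)$, and so $|m|<1$.

\begin{definition}
Let $X(z)$ and $Y(z)$ be non-negative random variables depending on $N$ and on $z$ in a set $U_N$. We write $X\prec Y$, $z\in U_N$, if for all $\gamma,D>0$ there is a constant $C_{\gamma,D}$ such that $\Prob(X(z)>N^\gamma Y(z))\leq C_{\gamma,D}N^{-D}$ for all $N$ and all $z\in U_N$.
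\end{definition}

\subsection{Main Results}

For $\tau\in(0,1)$ let
\[
\Dcal_N(\tau)=[-\tau^{-1},\tau^{-1}]+i[N^{\tau-1},\tau^{-1}],\qquad
\Dcal^*_N(\tau)=[-2+\tau,2-\tau]+i[N^{\tau-1},\tau^{-1}].
\]

\begin{theorem}
\label{thm:main}
Let $H$ be of Curie-Weiss type or, more generally, of de-Finetti type with \eqref{eq:C3} and \eqref{eq:V}. Fix $\tau\in(0,1)$ and set $\Lambda(z)=\max_{i,j}|G_{ij}(z)-m(z)\delta_{ij}|$. Then
\begin{equation}
\label{eq:main}
\max\bigl(\Lambda(z),|s(z)-m(z)|\bigr)\prec\frac{\psi}{\sqrt{\kappa+\eta+\psi}},\qquad z\in\Dcal_N(\tau),
\end{equation}
and in particular
\begin{equation}
\label{eq:bulk}
\max\bigl(\Lambda(z),|s(z)-m(z)|\bigr)\prec\psi,\qquad z\in\Dcal^*_N(\tau).
\end{equation}
\end{theorem}

\begin{remark}
For ensembles of Curie-Weiss type, this is exactly Theorem 11 of \cite{FKK}. Our proof uses that the entries are identically distributed given $t$, which is part of Definition~\ref{def:CW}. It does not address matrices whose entries have different distributions, nor the optimal error terms.
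\end{remark}

\begin{corollary}
Fix $\beta\geq0$ and let $H$ be the Curie-Weiss($\beta$) ensemble. Then \eqref{eq:main} and \eqref{eq:bulk} hold for $(1-c(\beta)^2)^{-1/2}H$.
\end{corollary}

\begin{proof}
The rescaled spins are bounded, which gives \eqref{eq:C3}. Their conditional variance is $v(t)=(1-t^2)/(1-c^2)$. Thus $|v(t)-1|\leq2\bigl||t|-c\bigr|/(1-c^2)$, and \eqref{eq:V} follows from \eqref{eq:mixing}.
\end{proof}

For $\beta>1$, the bound on $|s-m|$ is Theorem 14 of \cite{FKK}, where it is derived with the help of an auxiliary ensemble. The corollary also gives the bound on $\Lambda$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\HS$ for the Hilbert-Schmidt norm and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. The following moment bounds are classical, see \cite{Whi} or \cite[Lemma B.26]{BS}. We include the usual proof.

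\begin{lemma}
\label{lem:moments}
Let $p\geq2$ and let $\xi\in\R^n$ have independent centered coordinates with variance $1$ and $\E|\xi_k|^{2p}\leq M$. There is $C=C(p,M)$ such that for all $b\in\C^n$ and $A\in\C^{n\times n}$
\[
\|b^T\xi\|_p\leq C\|b\|,\qquad\|\xi^TA\xi-\tr A\|_p\leq C\|A\|_\HS.
\]
\end{lemma}

\begin{proof}
For martingale differences $d_k$, Burkholder's inequality \cite{Bur} and the triangle inequality give $\|\sum_kd_k\|_p^2\leq C_p\|\sum_k|d_k|^2\|_{p/2}\leq C_p\sum_k\|d_k\|_p^2$. For the first bound take $d_k=b_k\xi_k$. For the second take $d_k=A_{kk}(\xi_k^2-1)+\xi_k\sum_{l<k}(A_{kl}+A_{lk})\xi_l$. By independence and the first bound, $\|d_k\|_p^2\leq C\sum_{l\leq k}(|A_{kl}|^2+|A_{lk}|^2)$.
\end{proof}

The mixing variable will enter only at the very end. Until then, let $(\xi_{ij})_{1\leq i\leq j<\infty}$ be i.i.d.\ real random variables with mean $0$, variance $1$ and $\E\xi_{11}^p\leq M_p<\infty$ for all even $p$, and put $\xi_{ji}=\xi_{ij}$. All constants will depend on their distribution only through the numbers $M_p$. Fix $N\geq2$ and $z\in\C_+$. For every $n\geq1$, also for $n>N$, define
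\[
W_n=\frac1{\sqrt N}(\xi_{ij})_{i,j\leq n},\qquad R_n=(W_n-z)^{-1},\qquad w_n=z+\frac1N\tr R_n.
\]
Note that the normalization does not change with $n$. Conjugation by a permutation matrix preserves the distribution of $W_n$ and the value of $w_n$; we refer to this as \emph{exchangeability}. The matrix $R_n$ is symmetric and satisfies the Ward identity $\Im R_n=\eta R_n^*R_n$. Hence
\begin{equation}
\label{eq:ward}
\Im w_n=\eta\bigl(1+N^{-1}\|R_n\|_\HS^2\bigr)\geq\eta.
\end{equation}

To pass from $n$ to $n+1$, write
\[
W_{n+1}=\begin{pmatrix}W_n&h\\h^T&d\end{pmatrix},\qquad
u_n=z-d+h^TR_nh,\qquad r_n=\begin{pmatrix}-R_nh\\1\end{pmatrix}.
\]
The Schur complement formula and the Ward identity give
\begin{equation}
\label{eq:schur}
R_{n+1}=\begin{pmatrix}R_n&0\\0&0\end{pmatrix}-\frac{r_nr_n^T}{u_n},\qquad\Im u_n=\eta\|r_n\|^2>0.
\end{equation}
In particular, the last diagonal entry of $R_{n+1}$ is $-1/u_n$, and
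\begin{equation}
\label{eq:step}
|w_{n+1}-w_n|\leq\frac{\|r_n\|^2}{N|u_n|}\leq\psi^2.
\end{equation}
Let $\E_n$ be the conditional expectation given $W_n$. Then for $p\geq2$
\begin{equation}
\label{eq:row}
\E_nu_n=w_n,\qquad
\bigl(\E_n|u_n-w_n|^p\bigr)^{1/p}\leq C_p\psi\sqrt{\Im w_n},\qquad
\bigl(\E_n(\Im u_n)^2\bigr)^{1/2}\leq C\Im w_n.
\end{equation}
Indeed, $u_n-w_n=-d+(h^TR_nh-N^{-1}\tr R_n)$, and $(h,d)$ is independent of $W_n$. This gives the first claim. By Lemma~\ref{lem:moments}, the conditional $L^p$-norm of $u_n-w_n$ is at most a constant times $N^{-1/2}+N^{-1}\|R_n\|_\HS$, so the second claim follows from \eqref{eq:ward}. For the third, apply Lemma~\ref{lem:moments} to the positive definite matrix $\Im R_n$ and use $\|\Im R_n\|_\HS\leq\tr\Im R_n\leq N\Im w_n$.

The next lemma takes the place of the bootstrap.

\begin{lemma}
\label{lem:apriori}
There is $C_0=C_0(M_4)\geq1$ such that for $C_0\psi\leq\lambda\leq1/2$
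\[
\Prob\bigl(|w_N|\leq1-2\lambda\bigr)\leq\eta^{-1}e^{-\lambda^2N\eta/2}.
\]
\end{lemma}

\begin{proof}
Suppose that $|w_n|\leq1-\lambda$. The tangent line bound $x^{-2}\geq3-2x$ for $x>0$ gives $|u_n|^{-2}\geq1+2\lambda-2|u_n-w_n|$. Multiply by $\Im u_n$ and apply $\E_n$. By the Cauchy-Schwarz inequality, \eqref{eq:row} with $p=2$, and $\Im w_n\leq1$, there is $C_0=C_0(M_4)\geq1$ with
\begin{equation}
\label{eq:gain}
\E_n\frac{\Im u_n}{|u_n|^2}\geq(1+2\lambda-C_0\psi)\Im w_n\geq(1+\lambda)\Im w_n.
\end{equation}
Let $k=\lceil\lambda\psi^{-2}\rceil$. For $0\leq j\leq k$ define
\[
B_j=\bigl\{|w_{N+j}|\leq1-2\lambda+j\psi^2\bigr\},\qquad a_j=\E[\Im w_{N+j};B_j],
\]
where $\E[X;B]$ is the integral of $X$ over the event $B$. Let $j<k$ and $n=N+j$. Then $B_j\subseteq B_{j+1}$ by \eqref{eq:step}. The event $B_j$ is determined by $W_n$, and on it $|w_n|\leq1-\lambda$. The event $B_{j+1}$ is determined by $w_{n+1}$, so by exchangeability all $n+1$ diagonal entries of $R_{n+1}$ have the same integral over it. Therefore
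\[
a_{j+1}\geq\frac{n+1}N\,\E\Bigl[\frac{\Im u_n}{|u_n|^2};B_{j+1}\Bigr]
\geq\E\Bigl[\frac{\Im u_n}{|u_n|^2};B_j\Bigr]\geq(1+\lambda)a_j,
\]
where the last step is \eqref{eq:gain}. Now $a_0\geq\eta\Prob(B_0)$ by \eqref{eq:ward}, and $a_k\leq1-\lambda+\psi^2\leq1$ by the definition of $B_k$. Hence $\eta\Prob(B_0)\leq(1+\lambda)^{-k}\leq e^{-\lambda k/2}\leq e^{-\lambda^2N\eta/2}$.
\end{proof}

We can now estimate the resolvent entries. Let $\ones=(1,\ldots,1)^T\in\R^N$. An event holds \emph{with overwhelming probability} (w.o.p.) if for every $D>0$ it fails with probability at most $C_DN^{-D}$. Here $C_D$ may depend on $(M_p)_p$ and on the parameters $L,\gamma$ below, but on nothing else. An intersection of polynomially many such events holds w.o.p., and we may always assume that $N$ is large.

\begin{lemma}
\label{lem:entries}
Fix $L,\gamma>0$. Assume that $|z|\leq L$ and $\eps:=N^\gamma\psi\leq N^{-\gamma}$. Let $\theta\in\R$, $G=(W_N+\theta\ones\ones^T-z)^{-1}$ and $g=N^{-1}\tr R_N\in\C_+$. Then, with $C=C(L)$, w.o.p.
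\begin{equation}
\label{eq:three}
|g|\leq1+C\eps,\qquad|g^2+zg+1|\leq C\eps,\qquad\max_{i,j}|G_{ij}-g\delta_{ij}|\leq C\eps.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R_N$ and $w=w_N=z+g$. Let $h$, $u=u_{N-1}$ and $r=r_{N-1}$ refer to the step from $N-1$ to $N$, so that $R_{NN}=-1/u$. The constants $C$ and those in $O(\cdot)$ depend only on $L$.

\smallskip\noindent
\underline{Step 1: Diagonal entries.}
Lemma~\ref{lem:apriori} with $\lambda=\eps$ shows that $|w|\geq1-2\eps$ w.o.p., because $\eps^2N\eta=N^{2\gamma}$ and $\eta\geq1/N$. By \eqref{eq:row} and Markov's inequality, $|u-w_{N-1}|\leq\eps|w_{N-1}|^{1/2}$ w.o.p. By \eqref{eq:step}, $|w_{N-1}-w|\leq\eps$. Together these give $u=w(1+O(\eps))$, that is, $wR_{NN}=-1+O(\eps)$. By exchangeability, w.o.p.
\[
wR_{ii}=-1+O(\eps)\quad\text{for all $i$,}\qquad\text{and hence}\qquad wg=-1+O(\eps).
\]
Since $|w|\geq1-2\eps$, this proves the first two bounds in \eqref{eq:three}. It follows that $|w|\leq L+2$, and so w.o.p.
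\begin{equation}
\label{eq:diag}
R_{ii}=g+O(\eps)\quad\text{and}\quad C^{-1}\leq|R_{ii}|\leq2\qquad\text{for all $i$.}
\end{equation}

\smallskip\noindent
\underline{Step 2: Off-diagonal entries.}
Let $b\in\R^N$ be deterministic and $y=Rb$. We claim that w.o.p.
\begin{equation}
\label{eq:vector}
|y_i-R_{ii}b_i|\leq C\eps\bigl(\sqrt\eta\,\|y\|+|y_i|\bigr)\qquad\text{for all $i$.}
\end{equation}
As $b$ is arbitrary, exchangeability reduces this to $i=N$. Put $y'=R_{N-1}(b_1,\ldots,b_{N-1})^T$. By \eqref{eq:schur},
\[
y_N=R_{NN}(b_N-h^Ty'),\qquad y=\begin{pmatrix}y'\\0\end{pmatrix}+y_Nr.
\]
Since $h$ is independent of $y'$, Lemma~\ref{lem:moments} and Markov's inequality give w.o.p.
\[
|h^Ty'|\leq N^{\gamma-1/2}\|y'\|=\eps\sqrt\eta\,\|y'\|\leq\eps\sqrt\eta\,\bigl(\|y\|+|y_N|\,\|r\|\bigr).
\]
By \eqref{eq:schur} and \eqref{eq:diag}, $\eta\|r\|^2\leq|u|\leq C$ and $|R_{NN}|\leq2$. This proves \eqref{eq:vector}.

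Now let $b$ be the $j$-th standard basis vector. Then $y_i=R_{ij}$ and $\eta\|y\|^2=\Im R_{jj}\leq2$. For $i\neq j$, \eqref{eq:vector} gives $|R_{ij}|\leq C\eps(\sqrt2+|R_{ij}|)$, so $R_{ij}=O(\eps)$. With \eqref{eq:diag}, this proves the lemma for $\theta=0$.

\smallskip\noindent
\underline{Step 3: The mean.}
Apply \eqref{eq:vector} to $b=\ones$ and put $\rho=\eps\sqrt\eta\,\|y\|=N^{\gamma-1/2}\|y\|$. Some coordinate satisfies $|y_i|\leq N^{-1/2}\|y\|\leq\rho$. For this $i$, \eqref{eq:vector} gives $R_{ii}=O(\rho)$, so $1=O(\rho)$ by \eqref{eq:diag}. For every $i$, \eqref{eq:vector} now gives $(1-C\eps)|y_i|\leq2+C\rho=O(\rho)$. For $\theta\neq0$, the Sherman-Morrison formula reads
\[
G=R-\frac{yy^T}{\theta^{-1}+\ones^TR\ones}.
\]
The denominator has imaginary part $\eta\|y\|^2=\rho^2/\eps^2$. Hence $G_{ij}-R_{ij}=O(\eps^2)$ for all $i,j$.
\end{proof}

The first bound in \eqref{eq:three} selects the correct root of the quadratic equation.

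\begin{lemma}
\label{lem:root}
Let $z,g\in\C_+$ and $0<\eps\leq1$. If $|g|\leq1+\eps$ and $|g^2+zg+1|\leq\eps$, then
\[
|g-m(z)|\leq\frac{6\eps}{\sqrt{\kappa+\eta+\eps}}.
\]
\end{lemma}

\begin{proof}
Let $x=|g-m|$. From $(g-m)(1-gm)=-m(g^2+zg+1)$ and $|m|<1$ we get $x|1-gm|\leq\eps$. Expanding the squares shows that
\[
|1-gm|^2-x^2=(1-|g|^2)(1-|m|^2)+4\Im g\,\Im m\geq-3\eps.
\]
Thus $x^4\leq\eps^2+3\eps x^2$, which implies $x^2\leq4\eps$. Next,
\[
(2m+z)(g-m)=(g^2+zg+1)-(g-m)^2,
\]
and $|2m+z|^2=|z-2|\,|z+2|\geq2\sqrt{\kappa^2+\eta^2}\geq\kappa+\eta$. So $x\sqrt{\kappa+\eta}\leq5\eps$. The two bounds on $x$ give $x^2(\kappa+\eta+\eps)\leq29\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma\in(0,\tau/4)$, let $z\in\Dcal_N(\tau)$ and put $\eps=N^\gamma\psi$. Then
\[
\sqrt\tau\,N^{\gamma-1/2}\leq\eps\leq N^{\gamma-\tau/2}=o(N^{-\gamma}).
\]
Call $t\in T_N$ \emph{good} if $|v(t)-1|\leq N^{\gamma-1/2}$. By \eqref{eq:V} and Markov's inequality, the remaining $t$ have $\mu_N$-measure at most $K'_pN^{-\gamma p}$ for every even $p$.

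Let $N$ be large, fix a good $t$, and let the variables $(\sqrt NH_{ij})_{i\leq j}$ be i.i.d.\ with distribution $P_t$. Put $\sigma=\sqrt{v(t)}=1+O(\eps)$, where constants now depend on $\tau$. Then
\[
H=\sigma\bigl(W_N+\theta\ones\ones^T\bigr)\qquad\text{with}\qquad
\xi_{ij}=\frac{\sqrt NH_{ij}-m^{(1)}(t)}{\sigma},\qquad\theta=\frac{m^{(1)}(t)}{\sigma\sqrt N}.
\]
The $\xi_{ij}$ are standardized, and we extend them to an infinite array by independent copies. By \eqref{eq:C3} we may take $M_p=2^pK_p$, which depends neither on $N$ nor on $t$.

Apply Lemma~\ref{lem:entries} with $L=3/\tau$ at the point $\tilde z=z/\sigma$, whose error parameter is $\sqrt\sigma\,\eps\leq N^{-\gamma}$. Call the resulting matrix and number $\tilde G$ and $\tilde g$. Then $G(z)=\tilde G/\sigma$, and $g:=\tilde g/\sigma\in\C_+$ satisfies $zg=\tilde z\tilde g$. Since $\sigma=1+O(\eps)$, the bounds \eqref{eq:three} hold w.o.p.\ also for $G(z)$, $g$ and $z$, with some $C=C(\tau)\geq1$. Lemma~\ref{lem:root}, with $C\eps$ in place of $\eps$, gives w.o.p.
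\[
\Lambda(z)\leq C\eps+\frac{6C\eps}{\sqrt{\kappa+\eta+C\eps}}
\leq C'(\tau)\,N^\gamma\frac{\psi}{\sqrt{\kappa+\eta+\psi}}.
\]
In the last step we used that $C\eps\geq\psi$ and that $\kappa+\eta+\psi$ is bounded on $\Dcal_N(\tau)$.

The bound on the failure probability is uniform in $z$ and in good $t$, so we may integrate it against $\mu_N$. Since $\gamma$ is arbitrarily small and $|s-m|\leq\Lambda$, this proves \eqref{eq:main}. Finally, $\Dcal_N^*(\tau)\subseteq\Dcal_N(\tau)$ and $\kappa\geq\tau$ on $\Dcal^*_N(\tau)$, which gives \eqref{eq:bulk}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW}
M.~Aizenman, R.~Sims and S.~Warzel,
\emph{Stability of the absolutely continuous spectrum of random Schr\"odinger operators on tree graphs},
Probab. Theory Related Fields \textbf{136} (2006), 363--394.

\bibitem{AEK}
O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger,
\emph{Quadratic vector equations on complex upper half-plane},
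Mem. Amer. Math. Soc. \textbf{261} (2019), no.~1261.

\bibitem{And}
G.~W.~Anderson,
\emph{A local limit law for the empirical spectral distribution of the anticommutator of independent Wigner matrices},
arXiv:1308.4668.

\bibitem{BS}
Z.~Bai and J.~W.~Silverstein,
\emph{Spectral Analysis of Large Dimensional Random Matrices},
2nd ed., Springer, 2010.

\bibitem{BK}
F.~Benaych-Georges and A.~Knowles,
\emph{Lectures on the local semicircle law for Wigner matrices},
arXiv:1601.04055.

\bibitem{Bur}
D.~L.~Burkholder,
\emph{Distribution function inequalities for martingales},
Ann. Probab. \textbf{1} (1973), 19--42.

\bibitem{EKYY}
L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau and J.~Yin,
\emph{Spectral statistics of Erd\H{o}s-R\'enyi graphs I: Local semicircle law},
Ann. Probab. \textbf{41} (2013), 2279--2375.

\bibitem{ESY}
L.~Erd\H{o}s, B.~Schlein and H.-T.~Yau,
\emph{Local semicircle law and complete delocalization for Wigner random matrices},
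Comm. Math. Phys. \textbf{287} (2009), 641--655.

\bibitem{FKK}
M.~Fleermann, W.~Kirsch and T.~Kriecherbauer,
\emph{Local semicircle law for Curie-Weiss type ensembles},
arXiv:1907.08782.

\bibitem{HKR}
Y.~He, A.~Knowles and R.~Rosenthal,
\emph{Isotropic self-consistent equations for mean-field random matrices},
Probab. Theory Related Fields \textbf{171} (2018), 203--249.

\bibitem{Kir}
W.~Kirsch,
\emph{A survey on the method of moments},
lecture notes, FernUniversit\"at in Hagen.

\bibitem{KK1}
W.~Kirsch and T.~Kriecherbauer,
\emph{Semicircle law for generalized Curie-Weiss matrix ensembles at subcritical temperature},
J. Theoret. Probab. \textbf{31} (2018), 2446--2458.

\bibitem{KK2}
W.~Kirsch and T.~Kriecherbauer,
\emph{Random matrices with exchangeable entries},
arXiv:1807.05159.

\bibitem{Mar}
V.~Margarint,
\emph{Proof of the weak local law for Wigner matrices using resolvent expansions},
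arXiv:1808.07092.

\bibitem{vSW}
P.~von Soosten and S.~Warzel,
\emph{Random characteristics for Wigner matrices},
Electron. Commun. Probab. \textbf{24} (2019), no.~75, 1--12.

\bibitem{Whi}
P.~Whittle,
\emph{Bounds for the moments of linear and quadratic forms in independent variables},
Theory Probab. Appl. \textbf{5} (1960), 302--305.

\end{thebibliography}

\end{document}
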